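\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\dts}{\Delta t_{\ast}}
\newcommand{\dtd}{\Delta t_{\mathrm{sad}}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sn}{\mathsf{n}}

\begin{document}

\title[Sharp time step thresholds for minimizing movements]
{Sharp Time Step Thresholds for Staggered-grid Minimizing Movements of Nonlinear Diffusion with Power-growth Mobilities}
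\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the time steps for which the staggered-grid minimizing movement scheme of Deng and Wei approximates nonlinear diffusion on a cube in $\mathbb{R}^{d}$. The energy is a strictly convex internal energy growing like $\rho^{p}$ with $p>1$. The mobility grows like $\rho^{\alpha}$ and need not be concave. The initial density is positive and has a smooth even reflection. If $d=1$ or $\alpha\le p$, the global minimizers converge with error $O(\dt+h^{2})$, with no relation between $\dt$ and $h$. Otherwise the scheme, although implicit and unconditionally energy stable, needs a CFL condition. The threshold is $h^{\min\{2,(d-1)(\alpha-p)/p\}}$, multiplied by $|\log h|^{2d/(d-1)}$ when the two exponents agree. Below a small multiple of this threshold the same error estimate holds. Above a large multiple, convergence fails for every nonconstant initial density, and as the ratio tends to infinity the minimizers approach equilibrium in a single step. For $\alpha>p$ we also show that the saddle point formulation of the scheme develops a duality gap much earlier, at the sharp order $\dt\asymp h^{d(\alpha-p)}$. A fixed upper bound on the density removes both restrictions.
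\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper concerns the numerical solution of the gradient flow
\begin{equation}\label{pde}
\begin{aligned}
\partial_{t}\rho-\nabla\cdot\big(M(\rho)\nabla U'(\rho)\big)&=0 &&\text{in }\Omega\times(0,T),\\
M(\rho)\nabla U'(\rho)\cdot\mathbf{n}&=0 &&\text{on }\partial\Omega\times(0,T),
\end{aligned}
\end{equation}
on the cube $\Omega=(0,1)^{d}$, with mobility $M$ and internal energy $\cE(\rho)=\int_{\Omega}U(\rho)\,\mathrm{d}x$. The linear mobility gives Wasserstein gradient flows \cite{JKO}. Faster growth is natural in lubrication theory. For instance, a viscous layer spreading under gravity on a plane has $d=2$, $M(\rho)=\rho^{3}$ and $U(\rho)=\rho^{2}/2$ \cite{Huppert}.

Minimizing movement schemes advance \eqref{pde} by minimizing the sum of the energy and a transport cost, whose density is $|\bm|^{2}/(2M(\rho))$ in terms of the momentum $\bm$ \cite{BB}. This density is jointly convex exactly when $M$ is concave, and the theory of the resulting distances and schemes was developed under that hypothesis \cite{DNS,LMS,ZM}. In computations the transport problem is usually reduced to a single inner step \cite{LLW,CGT,CWW}. For one such scheme, convergence to the linear Fokker--Planck equation is proved in \cite{CGT}.

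Recently, Deng and Wei \cite{DW} proposed a single-step scheme on staggered grids, a saddle point formulation of it, and a primal-dual forward-backward (PDFB) solver, all designed for general nonlinear mobilities. They show that minimizers dissipate energy and preserve mass and bounds for every time step $\dt$ and grid spacing $h$ \cite[Theorem 3.1]{DW}. Their analysis of the solver assumes convexity in the primal variable \cite[Assumption 4.2]{DW}, and they leave open the analysis of the scheme itself beyond concave mobilities \cite[Remark 3.2]{DW}. This raises the question of how far the method extends. Do its minimizers approximate \eqref{pde} for a general mobility, and does its min-max problem have a saddle point?

We answer both questions for smooth positive data when $M(s)\asymp s^{\alpha}$ and $U(s)\asymp s^{p}$ as $s\to\infty$, with $p>1$ and $U''>0$. The precise hypotheses are Assumptions~\ref{growth} and~\ref{data}. The answers depend only on $d$, $\alpha$ and $p$, through the two quantities
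\begin{equation}\label{threshold}
\dts=
\begin{cases}
h^{(d-1)(\alpha-p)_{+}/p} & \text{if }(d-1)\alpha<(d+1)p,\\
h^{2}|\log h|^{2d/(d-1)} & \text{if }(d-1)\alpha=(d+1)p,\\
h^{2} & \text{if }(d-1)\alpha>(d+1)p,
\end{cases}
\qquad
\dtd=h^{d(\alpha-p)_{+}}.
\end{equation}
For small $h$, and with constants $c,C$ independent of $h$ and $\dt$, we prove the following.
\begin{itemize}
\item If $\dt\le c\,\dts$, the global minimizers are unique and approximate \eqref{pde} with error $O(\dt+h^{2})$ in the maximum norm. Note that $\dts=1$ when $d=1$ or $\alpha\le p$.
\item If $d\ge2$, $\alpha>p$ and $\dt\ge C\dts$, one step reduces the energy to within $C(\dts/\dt)^{p/(p+\alpha)}$ of its equilibrium value. Hence the first result cannot be improved by more than a constant factor.
\item A saddle point exists if $\dt\le c\,\dtd$. If $\alpha>p$ and the data are not constant, the first step has none in the range $C\dtd\le\dt\le c\,\dts$.
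\end{itemize}
For the viscous layer, the saddle point is lost at $\dt\asymp h^{2}$ and convergence is lost at $\dt\asymp h^{1/2}$. In particular, refining the grid at a fixed time step eventually destroys the approximation.

Other failures of time discretizations of Wasserstein gradient flows are known. The forward Euler method can lose the regularity it needs \cite{XuLi}, and the JKO scheme can miss the homogenized limit in an oscillatory medium \cite{DGW}. Here the scheme is implicit, the medium is homogeneous, and the exact solution is smooth and positive. The cause is a link with branched transport \cite{Xia,MSM,BCM}, which we describe next. We are not aware of an earlier result that identifies either threshold in \eqref{threshold}.

\section{Core formulation}\label{sec:core}
This section recalls the formulation of \cite{DW} and explains informally where \eqref{threshold} comes from. The proofs do not depend on this discussion.

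\subsection{Previous approach}
Given $\rho^{n}$, write $\bar\rho=\frac12(\rho^{n}+\rho)$. Before discretization in space, one step of \cite{DW} is
\begin{equation}\label{semi}
\min_{\rho\ge0,\ \bm}\ \cE(\rho)+\frac{1}{\dt}\int_{\Omega}f\big(M(\bar\rho),\bm\big)\,\mathrm{d}x
\quad\text{s.t.}\quad \rho-\rho^{n}+\nabla\cdot\bm=0,\quad \bm\cdot\mathbf{n}=0.
\end{equation}
Here $f(M,\bm)=|\bm|^{2}/(2M)$ for $M>0$, $f(0,0)=0$, and $f=+\infty$ otherwise. The saddle point formulation comes from the identity \cite{BB}
\begin{equation}\label{support}
f(M,\bm)=\sup_{(\phi,\psi)\in\mathfrak{K}}\big(M\phi+\bm\cdot\psi\big),\qquad
\mathfrak{K}=\big\{(\phi,\psi):\phi+\tfrac12|\psi|^{2}\le0\big\}.
\end{equation}
The constraint $\rho\ge0$ is the box constraint $\beta_{0}\le\rho\le\beta_{1}$ of \cite{DW} with $\beta_{0}=0$ and $\beta_{1}=\infty$. This is the choice made there for the mobilities $\rho$ and $\rho^{3}$.

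\subsection{A hidden branched transport problem}
A competitor in \eqref{semi} may raise the density to a large value $R$ on a thin channel, and then move mass cheaply along that channel. The best value of $R$ gives the cost per unit volume
\begin{equation}\label{theta}
\min_{R>0}\Big(R^{p}+\frac{|\bm|^{2}}{\dt\,R^{\alpha}}\Big)\asymp\Big(\frac{|\bm|}{\sqrt{\dt}}\Big)^{\theta},
\qquad \theta=\frac{2p}{p+\alpha}.
\end{equation}
This elimination of a conductance is familiar from the theory of transport networks \cite{BM}. For $\alpha>p$ the cost is strictly concave in $|\bm|$, so the flux prefers to concentrate, and only the grid spacing limits the concentration. In branched transport, a uniform density can be irrigated at finite cost exactly when $\theta>1-1/d$ \cite{Xia,DS,BCM}. The three lines of \eqref{threshold} correspond to $\theta$ above, at and below this exponent.

The dyadic trees of Xia \cite{Xia} can be adapted to give a good competitor when $\dt\gg\dts$. The main difficulty is the converse, in which every possible network has to be excluded. The usual certificate of optimality would be a single dual variable, but we show that none exists when $\dtd\ll\dt\ll\dts$. We therefore construct a different dual variable for each competitor, by solving a shortest path problem in a metric that the competitor defines.

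Section~\ref{sec:grid} describes the discrete scheme and a regular branch of its stationary points. Section~\ref{sec:main} states the sharp condition on the time step. Section~\ref{sec:saddle} treats the saddle point formulation, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Approximation on staggered grids}\label{sec:grid}
We make the following assumptions throughout.

\begin{assumption}[Growth]\label{growth}
The functions $M$ and $U$ are continuous on $[0,\infty)$ and $C^{\infty}$ on $(0,\infty)$, with $M>0$ and $U''>0$ on $(0,\infty)$. For some $\alpha\ge0$ and $p>1$, the ratios $M(s)/s^{\alpha}$ and $U(s)/s^{p}$ lie between two positive constants for all large $s$.
\end{assumption}

\begin{assumption}[Initial data]\label{data}
The initial density $\rho_{0}$ is the restriction to $\Omega$ of a positive $C^{\infty}$ function that is even and $2$-periodic in each variable.
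\end{assumption}

By the maximum principle and the classical theory of uniformly parabolic quasilinear equations \cite{LSU}, problem \eqref{pde} then has a solution $\varrho$ that is smooth on $\mathbb{T}\times[0,\infty)$, where $\mathbb{T}=(\mathbb{R}/2\mathbb{Z})^{d}$. It is even in each space variable and satisfies $\min\rho_{0}\le\varrho\le\max\rho_{0}$. The equilibrium is the constant $\rho_{\infty}=\int_{\Omega}\rho_{0}\,\mathrm{d}x$.

We fix $T>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $M$, $U$, $\rho_{0}$ and $T$.

\subsection{The fully discrete scheme}
Let $h=1/N$ with $N\ge2$. The cells are indexed by $i\in\mathfrak{I}=\{0,\dots,N-1\}^{d}$ and have centers $x_{i}$. Densities are stored on cells. The momentum component $m^{q}$ is stored on the faces orthogonal to $e_{q}$ and vanishes on boundary faces. As in \cite{PPO,DW}, set
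\[
(\cA\bm)_{i}=\frac1h\sum_{q=1}^{d}\big(m^{q}_{i+e_{q}/2}-m^{q}_{i-e_{q}/2}\big),\qquad
(\cI\bm)^{q}_{i}=\frac12\big(m^{q}_{i+e_{q}/2}+m^{q}_{i-e_{q}/2}\big).
\]
The boundary condition makes $\cI$ injective. We write
\[
\langle g,g'\rangle=h^{d}\sum_{i}g_{i}\cdot g'_{i},\qquad
\|g\|_{L^{1}}=h^{d}\sum_{i}|g_{i}|,\qquad
\cE_{h}(\rho)=h^{d}\sum_{i}U(\rho_{i}).
\]
Let $\rho^{0}$ consist of the cell averages of $\rho_{0}$. Given $\rho^{n}$, define
\begin{gather*}
\mathfrak{D}^{n}=\big\{u=(\rho,\bm):\ \rho-\rho^{n}+\cA\bm=0,\ \rho\ge0\big\},\\
\Phi^{n}(u,v)=\dt\,\cE_{h}(\rho)+\langle M(\bar\rho),\phi\rangle+\langle\cI\bm,\psi\rangle,
\qquad v=(\phi,\psi)\in\mathfrak{K}^{\mathfrak{I}}.
\end{gather*}
Up to a factor $h^{d}$, the scheme \cite[(3.4)]{DW} is $\min_{u\in\mathfrak{D}^{n}}\sup_{v}\Phi^{n}(u,v)$. By \eqref{support}, this says that $\rho^{n+1}$ is the density of a global minimizer of
\begin{equation}\label{scheme}
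J^{n}(\rho,\bm)=\cE_{h}(\rho)+\frac{h^{d}}{\dt}\sum_{i}f\big(M(\bar\rho_{i}),(\cI\bm)_{i}\big)
\quad\text{over }\mathfrak{D}^{n}.
\end{equation}
Every admissible density has mass $\rho_{\infty}$. Minimizers exist because $J^{n}$ is lower semicontinuous and has bounded sublevel sets in $\mathfrak{D}^{n}$. Comparison with $(\rho^{n},0)$ gives $\cE_{h}(\rho^{n+1})\le\cE_{h}(\rho^{n})$.

\subsection{Vertex potentials and the regular branch}
Index the grid vertices by $\mathfrak{V}=\{0,\dots,N\}^{d}$, and let $|y-z|_{1}$ be the lattice distance. For $\zeta:\mathfrak{V}\to\mathbb{R}$, let $(\cS\zeta)_{i}$ be the mean of $\zeta$ over the $2^{d}$ vertices of cell $i$. Let $(\cG\zeta)_{i}^{q}$ be the mean of the difference quotients of $\zeta$, with step $h$, along the $2^{d-1}$ edges of that cell in direction $e_{q}$. Each $\zeta$ defines a dual variable and a family of functions of $s\ge0$:
\begin{gather*}
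v[\zeta]=\big(-\tfrac12\dt^{2}|\cG\zeta|^{2},\ -\dt\,\cG\zeta\big)\in\mathfrak{K}^{\mathfrak{I}},\\
\ell_{i}(s;\zeta)=U(s)-(s-\rho^{n}_{i})(\cS\zeta)_{i}-\frac{\dt}{2}M\big(\tfrac12(\rho_{i}^{n}+s)\big)|(\cG\zeta)_{i}|^{2}.
\end{gather*}

\begin{lemma}\label{lem:dual}
For every $\zeta$ and $\bm$,
\begin{equation}\label{sbp}
\langle\cA\bm,\cS\zeta\rangle+\langle\cI\bm,\cG\zeta\rangle=0.
\end{equation}
Consequently, for every $u=(\rho,\bm)\in\mathfrak{D}^{n}$,
\begin{equation}\label{lower}
J^{n}(u)\ge\frac{1}{\dt}\Phi^{n}(u,v[\zeta])=h^{d}\sum_{i}\ell_{i}(\rho_{i};\zeta).
\end{equation}
If $\rho^{n}>0$, equality holds exactly when $\cI\bm=-\dt\,M(\bar\rho)\cG\zeta$.
\end{lemma}

\begin{proof}
Fix $q$ and a row of cells in direction $e_{q}$. Let $m_{0},\dots,m_{N}$ be the values of $m^{q}$ on the faces across this row, and let $Z_{k}$ be the mean of $\zeta$ over the vertices of the $k$-th face. The contribution of these values to \eqref{sbp} is $h^{d-1}\sum_{k}(m_{k+1}Z_{k+1}-m_{k}Z_{k})$. It vanishes because $m_{0}=m_{N}=0$. Now \eqref{lower} follows from \eqref{support}, \eqref{sbp} and $\cA\bm=\rho^{n}-\rho$. Completing the square gives the case of equality.
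\end{proof}

We call $(r,\bj,\zeta)$ a \emph{stationary step} from $\rho^{n}>0$ if $r>0$ and, with $\bar r=\frac12(\rho^{n}+r)$,
\begin{equation}\label{EL}
\begin{aligned}
\frac{r-\rho^{n}}{\dt}+\cA\bj&=0,\\
\cI\bj+M(\bar r)\cG\zeta&=0,\\
\cS\zeta-U'(r)+\frac{\dt}{4}M'(\bar r)|\cG\zeta|^{2}&=0.
\end{aligned}
\end{equation}
The three equations say, in order, that $(r,\dt\,\bj)\in\mathfrak{D}^{n}$, that \eqref{lower} is an equality at this point, and that $\partial_{s}\ell_{i}(r_{i};\zeta)=0$.

\begin{theorem}[Regular branch]\label{thm:branch}
For $h,\dt\le c$ there is a sequence of stationary steps $(\rho^{n},\bj^{n},\zeta^{n})$, $1\le n\le T/\dt$, starting from $\rho^{0}$, such that
\begin{equation}\label{error}
\max_{i}|\rho_{i}^{n}-\varrho(x_{i},n\dt)|\le C(\dt+h^{2})
\end{equation}
and $|\cG\zeta^{n}|\le C$. If $\alpha>p$ and $\dt\le\dts$, then also
\begin{equation}\label{lip}
|\zeta^{n}(y)|\le C,\qquad|\zeta^{n}(y)-\zeta^{n}(z)|\le Ch|y-z|_{1}\qquad\text{for all }y,z\in\mathfrak{V}.
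\end{equation}
\end{theorem}

\begin{remark}
Appendix~\ref{app:branch} proves this by Strang's method of high-order approximate solutions \cite{Strang}. Estimate \eqref{error} needs no relation between $\dt$ and $h$. The restriction found below is therefore invisible to a local analysis of consistency and stability.
\end{remark}

\section{The sharp condition on the time step}\label{sec:main}
We now determine when the regular branch is the one selected by the minimization.

\subsection{Global optimality}
The central estimate concerns a single step.

\begin{theorem}\label{thm:global}
Let $\Lambda\ge1$, and let $(r,\bj,\zeta)$ be a stationary step from $\rho^{n}$ with $\Lambda^{-1}\le\rho^{n},r\le\Lambda$ and $|\cG\zeta|\le\Lambda$. If $\alpha>p$, assume also that $|\zeta(y)|\le\Lambda$ and $|\zeta(y)-\zeta(z)|\le\Lambda h|y-z|_{1}$ for all vertices $y,z$. There is $c=c(d,M,U,\Lambda)>0$ such that $(r,\dt\,\bj)$ is the unique global minimizer of \eqref{scheme} whenever $h\le c$ and $\dt\le c\,\dts$.
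\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:global}. We apply McShane's formula \cite{McShane} to $\zeta$, in a metric that is short where the competitor is dense. The vertices where the potential changes form a forest, and we show that each tree costs more energy than it can save. Optimization over metrics also appears in the reformulation of branched transport in \cite{LSW}. The logarithmic estimate in Lemma~\ref{lem:tree} is a quantitative lattice counterpart of non-irrigability at the critical exponent \cite{DS}.
\end{remark}

\subsection{Convergence and collapse}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{growth} and~\ref{data}, let $(\rho^{n})$ be any sequence generated by global minimizers of \eqref{scheme}.
\begin{enumerate}
\item If $h\le c$ and $\dt\le c\,\dts$, then up to time $T$ the minimizers are unique and satisfy \eqref{error}.
\item If $d\ge2$, $\alpha>p$ and $\dt\ge C\dts$, then for every $n\ge1$,
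\begin{equation}\label{collapse}
c\,\|\rho^{n}-\rho_{\infty}\|_{L^{1}}^{2}\le\cE_{h}(\rho^{n})-U(\rho_{\infty})\le C\Big(\frac{\dts}{\dt}\Big)^{p/(p+\alpha)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For small $h$ we have $\dts\le1$. Theorem~\ref{thm:branch} provides one $\Lambda$ for which every step of the regular branch satisfies the hypotheses of Theorem~\ref{thm:global}, for all small $h,\dt$ with $\dt\le\dts$. Part (1) follows by induction on $n$, after decreasing $c$. Part (2) is proved in Appendix~\ref{app:collapse}.
\end{proof}

\begin{corollary}\label{cor:fail}
Let $d\ge2$ and $\alpha>p$, and let $\rho_{0}$ be nonconstant. There is $C$ such that, along any sequence $h,\dt\to0$ with $\dt\ge C\dts$, the piecewise constant interpolants of $(\rho^{n})$ do not converge to $\varrho$ in $L^{1}(\Omega\times(0,T))$. If $\dt/\dts\to\infty$, they converge to the constant $\rho_{\infty}$.
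\end{corollary}

\begin{proof}
Let $D=\|\rho_{0}-\rho_{\infty}\|_{L^{1}}>0$. On some fixed initial time interval, $\|\varrho(t)-\rho_{\infty}\|_{L^{1}}\ge D/2$. If $C$ is large, \eqref{collapse} gives $\|\rho^{n}-\rho_{\infty}\|_{L^{1}}\le D/4$ for all $n\ge1$. This proves the first claim, and the second is immediate from \eqref{collapse}.
\end{proof}

\begin{remark}
The proof of \eqref{collapse} uses only that $\rho_{0}$ is nonnegative, bounded and of positive mass. It also applies without change if $M(\bar\rho)$ in \eqref{scheme} is replaced by $M(\rho)$. The collapse is thus not caused by the midpoint rule.
\end{remark}

\section{Application to the saddle point formulation}\label{sec:saddle}
A saddle point of $\Phi^{n}$ is a pair $(u^{\ast},v^{\ast})\in\mathfrak{D}^{n}\times\mathfrak{K}^{\mathfrak{I}}$ such that
\[
\Phi^{n}(u^{\ast},v)\le\Phi^{n}(u^{\ast},v^{\ast})\le\Phi^{n}(u,v^{\ast})
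\quad\text{for all }(u,v)\in\mathfrak{D}^{n}\times\mathfrak{K}^{\mathfrak{I}}.
\]
If one exists, then $\inf_{u}\sup_{v}\Phi^{n}=\sup_{v}\inf_{u}\Phi^{n}$.

\subsection{The duality gap}
From \eqref{threshold} and $p>1$ one checks that $\dtd/\dts\to0$ as $h\to0$ whenever $\alpha>p$. This includes the case $d=1$.

\begin{theorem}\label{thm:saddle}
Under Assumptions~\ref{growth} and~\ref{data}, let $h\le c$.
\begin{enumerate}
\item If $\dt\le c\,\dtd$, every step of the scheme up to time $T$ has a saddle point.
\item If $\alpha>p$ and $\dt\ge\dtd$, then at every step
\begin{equation}\label{dualvalue}
\frac{1}{\dt}\sup_{v}\inf_{u}\Phi^{n}(u,v)\le U(\rho_{\infty})+C\Big(\frac{\dtd}{\dt}\Big)^{1/2}.
\end{equation}
\item If $\alpha>p$, $\rho_{0}$ is nonconstant and $C\dtd\le\dt\le c\,\dts$, then
\[
\inf_{u}\sup_{v}\Phi^{0}-\sup_{v}\inf_{u}\Phi^{0}\ge\frac{\dt}{2}\big(\cE(\rho_{0})-U(\rho_{\infty})\big)>0.
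\]
In particular, the first step has no saddle point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:saddle}.

\subsection{Remarks on the PDFB method}
Theorem~\ref{thm:saddle} is consistent with \cite[Theorem 4.4]{DW}, which assumes convexity in $u$. It shows that the conclusion of that theorem cannot be extended to general mobilities. In the range of part (3), the gap $\sup_{v'}\Phi^{0}(u,v')-\inf_{u'}\Phi^{0}(u',v)$ has a positive lower bound over all admissible $(u,v)$, so no algorithm can drive it to zero.

For a stationary step, put $u=(r,\dt\,\bj)$. Then $v[\zeta]$ maximizes $\Phi^{n}(u,\cdot)$, and by \eqref{lower} the derivative of $\Phi^{n}(\cdot,v[\zeta])$ along $\mathfrak{D}^{n}$ vanishes at $u$. These two first-order conditions are the fixed point equations of \cite[Algorithm 1]{DW}. The regular branch therefore consists of fixed points of PDFB. In the setting of Corollary~\ref{cor:fail}, these fixed points converge to the solution of \eqref{pde}, while the exact minimizers do not. We make no claim about which fixed point the iteration reaches from a given initial guess.

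\subsection{A box constraint as a remedy}
The formulation of \cite{DW} already allows an upper bound on the density. Imposing one removes both thresholds, even though the exact solution never touches it.

\begin{corollary}\label{cor:cap}
Fix $\beta_{1}$ with $\max\rho_{0}<\beta_{1}<\infty$, and add the constraint $\rho\le\beta_{1}$ to $\mathfrak{D}^{n}$. There is $c>0$, depending also on $\beta_{1}$, such that the following holds for all $h,\dt\le c$. Every step up to time $T$ has a saddle point and a unique minimizer, and the minimizers satisfy \eqref{error}.
\end{corollary}

This is also proved in Appendix~\ref{app:saddle}.

\section{Examples}\label{sec:examples}
The following examples are direct consequences of the theorems above.

\begin{example}[\cite{Huppert}]
Consider the viscous gravity current $\partial_{t}\rho=\nabla\cdot(\rho^{3}\nabla\rho)$ in $d=2$, with $M(s)=s^{3}$ and $U(s)=s^{2}/2$. Then $\dtd=h^{2}$ and $\dts=h^{1/2}$. Take $\rho_{0}=1+\frac12\cos(\pi x_{1})$ and let $h$ be small.
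\begin{itemize}
\item With $\dt=h^{3}$, saddle points exist and the error is $O(h^{2})$.
\item With $\dt=h$, the first step has no saddle point, but the minimizers converge with error $O(h)$.
\item With $\dt=h^{1/3}$, we have $\|\rho^{n}-1\|_{L^{1}}\le Ch^{1/30}$ for all $n\ge1$, so the entire evolution is lost.
\end{itemize}
The data depend on $x_{1}$ alone, and the one-dimensional scheme converges for all three choices.
\end{example}

\begin{example}
The same equation is the gradient flow associated with $M(s)=s^{\alpha}$ and $U(s)=s^{p}/(p(p-1))$, where $p=5-\alpha$, for every $0\le\alpha<4$. In $d=2$,
\[
\dts=
\begin{cases}
1 & \text{if }0\le\alpha\le5/2,\\
h^{(2\alpha-5)/(5-\alpha)} & \text{if }5/2<\alpha<15/4,\\
h^{2}|\log h|^{4} & \text{if }\alpha=15/4,\\
h^{2} & \text{if }15/4<\alpha<4.
\end{cases}
\]
Every CFL exponent in $[0,2]$ thus occurs for one equation and one solution, depending on the gradient structure chosen. In the last range the implicit scheme needs the same scaling $\dt\lesssim h^{2}$ as an explicit method.
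\end{example}

\section{Conclusion}\label{sec:conclusion}
For strictly convex internal energies, power growth and smooth positive data, we have found the range of time steps in which the minimizers of the scheme of \cite{DW} converge, and the order at which its saddle point is first lost. Concavity of the mobility is not needed. Restrictions appear when the mobility grows faster than the energy density, and a finite upper bound on the density removes them.

We have not determined the behavior between $c\,\dts$ and $C\dts$. The convergence result does not cover data with vacuum. The entropy $U(s)=s\log s$ and energies with a Dirichlet term, including the thin film and Cahn--Hilliard experiments of \cite{DW}, are also outside our assumptions.

\appendix

\section{Proof of the regular branch theorem}\label{app:branch}
This appendix proves Theorem~\ref{thm:branch}. Throughout, $\epsilon=h+\dt$ is small.

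\subsection{Discrete norms}
Call a scalar function on $\mathbb{T}$ \emph{symmetric} if it is even in each variable. Call a vector field symmetric if its $q$-th component is odd in the $q$-th variable and even in the others. Reflection identifies our cell, face and vertex functions with symmetric grid functions on $\mathbb{T}$. The operators $\cA,\cI,\cS,\cG$ then become centered difference and averaging operators with constant coefficients. They commute with $\mathcal{B}=I-\Delta_{h}$, where $\Delta_{h}$ is the $(2d+1)$-point Laplacian, and $\mathcal{B}$ preserves symmetry.

Let $\|\cdot\|$ be the discrete $L^{2}$ norm, and set $\|g\|_{k}=\|\mathcal{B}^{k/2}g\|$. Fix an even integer $\sigma>d/2$. Uniformly in $h$, the norm $\|g\|_{\sigma}$ is equivalent to the $H^{\sigma}(\mathbb{T})$ norm of the real trigonometric interpolant of $g$, and restriction from $H^{\sigma}(\mathbb{T})$ to the grid is bounded. Hence $\|\cdot\|_{\sigma}$ controls the maximum norm and inherits the product and composition estimates of $H^{\sigma}(\mathbb{T})$. The discrete Leibniz rule and Parseval's identity give, for smooth $a$ and any $\delta>0$,
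\begin{equation}\label{comm}
\begin{aligned}
\|\mathcal{B}^{\sigma/2}(ag)-a\mathcal{B}^{\sigma/2}g\|&\le C\|a\|_{C^{\sigma}}\|g\|_{\sigma-1},\\
\|g\|_{\sigma-1}&\le\delta\|g\|_{\sigma}+\delta^{1-\sigma}\|g\|.
\end{aligned}
\end{equation}

We also need two inverse estimates. Write $c_{k}=\cos(\pi kh/2)$, so that $c_{k}\ge h$ for $0\le k<N$ and $c_{N}=0$. In the $q$-th variable, the $q$-th component of a face field is a sine series with frequencies $1\le k<N$, and $\cI$ multiplies these modes by $c_{k}$. Next, let $\mathcal{V}$ be the span of the vertex functions $y\mapsto\prod_{q}\cos(\pi k_{q}hy_{q})$ with $0\le k_{q}\le N$ and at most one $k_{q}$ equal to $N$. On these modes the operator $\cS^{\ast}\cS+\cG^{\ast}\cG$ has the symbol
\[
\prod_{q}c_{k_{q}}^{2}+\frac{4}{h^{2}}\sum_{q}(1-c_{k_{q}}^{2})\prod_{q'\ne q}c_{k_{q'}}^{2}\ge h^{2d}.
\]
Therefore, for every face field $\bw$ and every $\eta\in\mathcal{V}$,
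\begin{equation}\label{inverse}
\|\cA\bw\|\le Ch^{-2}\|\cI\bw\|,\qquad
\|\eta\|\le Ch^{-d}\big(\|\cS\eta\|+\|\cG\eta\|\big).
\end{equation}
The space $\mathcal{V}$ is invariant under $\mathcal{B}$ and has dimension $N^{d}+dN^{d-1}$.

\subsection{Approximate solutions}
Fix an integer $K\ge2$. Let the four operators act on smooth functions on $\mathbb{T}$ by the same formulas. They have Taylor expansions in powers of $h^{2}$. In \eqref{EL}, replace $r,\rho^{n},\bj,\zeta$ by $\hat\rho(t),\hat\rho(t-\dt),\hat\bj(t),\hat\zeta(t)$, where
\[
(\hat\rho,\hat\bj,\hat\zeta)=\sum_{k+2l<K}\dt^{k}h^{2l}(\varrho_{kl},\bj_{kl},\zeta_{kl}).
\]
The terms of order zero vanish for $\varrho_{00}=\varrho$, $\zeta_{00}=U'(\varrho)$ and $\bj_{00}=-M(\varrho)\nabla U'(\varrho)$. The coefficient of any other monomial $\dt^{k}h^{2l}$ vanishes if
\begin{align*}
\partial_{t}\varrho_{kl}+\nabla\cdot\bj_{kl}&=F_{1},\\
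\bj_{kl}+M(\varrho)\nabla\zeta_{kl}+M'(\varrho)\varrho_{kl}\nabla U'(\varrho)&=F_{2},\\
\zeta_{kl}-U''(\varrho)\varrho_{kl}&=F_{3},
\end{align*}
where $F_{1},F_{2},F_{3}$ are smooth, symmetric, and determined by coefficients of lower order. Eliminating $\zeta_{kl}$ and $\bj_{kl}$ leaves a linear uniformly parabolic equation for $\varrho_{kl}$ with smooth coefficients. For any smooth symmetric initial value it has a smooth symmetric solution on $\mathbb{T}\times[0,T]$.

Choose the initial values to match the expansion in $h^{2}$ of the cell average $\int_{[-1/2,1/2]^{d}}\rho_{0}(x+hx')\,\mathrm{d}x'$. Then add to $\hat\rho$ the remainder of that expansion, which is $O(h^{K})$ and independent of time. Let $\hat\rho^{n},\hat\bj^{n},\hat\zeta^{n}$ be the grid values at time $n\dt$. By construction $\hat\rho^{0}=\rho^{0}$, and by Taylor's theorem these values satisfy \eqref{EL} with residuals at most $C_{K}\epsilon^{K}$ in $\|\cdot\|_{\sigma}$. Each derivative of $(\hat\rho,\hat\bj,\hat\zeta)$ is bounded uniformly in $h$ and $\dt$, and $|\hat\rho-\varrho|\le C_{K}(\dt+h^{2})$. We will choose $K$ in terms of $d,\alpha,p$, and we drop it from the constants.

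\subsection{Linear stability}
Linearize \eqref{EL} at the approximate solution, with perturbations $(e^{n},\bw^{n},\eta^{n})$ such that $e^{0}=0$ and $\eta^{n}\in\mathcal{V}$. With $\bar e^{n}=\frac12(e^{n}+e^{n-1})$, the equations for $1\le n\le T/\dt$ are
\begin{equation}\label{linear}
\begin{aligned}
\frac{e^{n}-e^{n-1}}{\dt}+\cA\bw^{n}&=g_{1}^{n},\\
\cI\bw^{n}+\mu^{n}\cG\eta^{n}+\mathbf{b}^{n}\bar e^{n}&=g_{2}^{n},\\
\cS\eta^{n}-a^{n}e^{n}+\dt\big(\tfrac12\mathbf{b}^{n}\cdot\cG\eta^{n}+b_{0}^{n}\bar e^{n}\big)&=g_{3}^{n}.
\end{aligned}
\end{equation}
Here $a^{n}=U''(\hat\rho^{n})$, $\mu^{n}=M$, $\mathbf{b}^{n}=M'\cG\hat\zeta^{n}$ and $b_{0}^{n}=\frac14M''|\cG\hat\zeta^{n}|^{2}$, with $M,M',M''$ evaluated at $\frac12(\hat\rho^{n}+\hat\rho^{n-1})$. These coefficients are uniformly smooth. Moreover $a^{n},\mu^{n}\ge a_{\ast}$ for some constant $a_{\ast}>0$, and $|a^{n}-a^{n-1}|\le C\dt$. Put
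\begin{align*}
X_{k}&=\max_{n}\big(\|e^{n}\|_{k}+\|\cS\eta^{n}\|_{k}+\|\cG\eta^{n}\|_{k}\big),\\
Y_{k}&=\max_{n}\big(\|g_{1}^{n}\|_{k}+\|g_{2}^{n}\|_{k}+\|g_{3}^{n}\|_{k}\big).
\end{align*}

\begin{lemma}\label{lem:stable}
For small $\epsilon$, system \eqref{linear} has a unique solution, and $X_{\sigma}\le C\epsilon^{-P}Y_{\sigma}$ with $P=4\sigma+4$.
\end{lemma}

\begin{proof}
We first show that every solution satisfies
\begin{equation}\label{L2}
X_{0}\le C\epsilon^{-4}Y_{0}.
\end{equation}
At step $n$, write $D=e^{n}-e^{n-1}$, $G=\|\cG\eta^{n}\|$ and $Z=\|e^{n}\|+\|e^{n-1}\|+Y_{0}$. The third equation gives
\begin{equation}\label{third}
\|\cS\eta^{n}-a^{n}e^{n}-g_{3}^{n}\|\le C\dt(G+Z),\qquad\|\cS\eta^{n}\|\le C(Z+\dt\,G).
\end{equation}
Test the first equation with $\dt\,\cS\eta^{n}$. Using \eqref{sbp}, the second equation and Young's inequality, we get
\begin{equation}\label{tested}
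\langle D,\cS\eta^{n}\rangle+\frac{a_{\ast}}{2}\dt\,G^{2}\le C\dt\,Z^{2}.
\end{equation}
Let $E^{n}=\frac12\langle a^{n}e^{n},e^{n}\rangle$. Then
$\langle D,a^{n}e^{n}\rangle\ge E^{n}-E^{n-1}+\frac{a_{\ast}}{2}\|D\|^{2}-C\dt Z^{2}$.
Combining this with \eqref{third} and \eqref{tested} gives, for small $\dt$,
\begin{equation}\label{energy}
E^{n}-E^{n-1}+\frac{a_{\ast}}{4}\|D\|^{2}+\frac{a_{\ast}}{4}\dt\,G^{2}\le C\dt\,Z^{2}+\|D\|Y_{0}.
\end{equation}

Suppose first that $\dt\ge h^{3}$. Bound the last term by $\frac{a_{\ast}}{4}\|D\|^{2}+CY_{0}^{2}$. The discrete Gronwall inequality gives $E^{n}+\dt\,G^{2}\le C\dt^{-1}Y_{0}^{2}$ at every step. With \eqref{third} this yields $X_{0}\le C\dt^{-1}Y_{0}$, and \eqref{L2} follows because $\epsilon\le2\dt^{1/3}$.

Suppose next that $\dt<h^{3}$. The first two equations and \eqref{inverse} give $\|D\|\le C\dt\,h^{-2}(G+Z)$. Hence
\[
\|D\|Y_{0}\le\frac{a_{\ast}}{4}\dt\,G^{2}+C\dt\,Z^{2}+C\dt\,h^{-4}Y_{0}^{2},
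\]
and Gronwall's inequality in \eqref{energy} gives $Z\le Ch^{-2}Y_{0}$ at every step. From \eqref{tested} and \eqref{third},
\[
G^{2}\le CZ^{2}+Ch^{-2}(G+Z)(Z+\dt\,G).
\]
Since $\dt\,h^{-2}<h$ is small, this implies $G\le Ch^{-2}Z$. Thus $X_{0}\le Ch^{-4}Y_{0}$, and \eqref{L2} follows because $\epsilon\le2h$.

Each step of \eqref{linear} has $(d+2)N^{d}$ equations. The number of unknowns is $N^{d}+d(N-1)N^{d-1}+\dim\mathcal{V}$, which is the same. By \eqref{L2}, \eqref{inverse} and the injectivity of $\cI$, the homogeneous system has only the zero solution. Hence \eqref{linear} is uniquely solvable.

Finally, apply $\mathcal{B}^{\sigma/2}$ to \eqref{linear} and move the commutators to the right-hand side. Estimates \eqref{comm} and \eqref{L2} give
\[
X_{\sigma}\le C\epsilon^{-4}(Y_{\sigma}+X_{\sigma-1})\le C\epsilon^{-4}\big(Y_{\sigma}+\delta X_{\sigma}+\delta^{1-\sigma}X_{0}\big).
\]
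Take $\delta=c\,\epsilon^{4}$ and use \eqref{L2} once more.
\end{proof}

\subsection{The nonlinear problem}
The sequence $(\hat\rho^{n}+e^{n},\hat\bj^{n}+\bw^{n},\hat\zeta^{n}+\eta^{n})$ solves \eqref{EL} exactly when \eqref{linear} holds with $-g$ equal to the residual plus a Taylor remainder. The remainder is a smooth pointwise function of $(e^{n},e^{n-1},\cG\eta^{n})$ that vanishes to second order at zero. On a small ball $X_{\sigma}\le R$, it is bounded in $\|\cdot\|_{\sigma}$ by $CR^{2}$ and has Lipschitz constant at most $CR$.

Take $K>2P$. By Lemma~\ref{lem:stable}, for small $\epsilon$ the resulting map on $(e,\eta)$ is a contraction of a ball of radius $C\epsilon^{K-P}$ into itself. Its fixed point gives stationary steps with $X_{\sigma}\le C\epsilon^{K-P}\le C(\dt+h^{2})$. This proves \eqref{error} and bounds $\cS\zeta^{n}$ and $\cG\zeta^{n}$.

For $d=1$ these two bounds already imply \eqref{lip}. Let $d\ge2$, $\alpha>p$ and $\dt\le\dts$. Then $\epsilon\le Ch^{\nu}$ with $\nu=\min\{1,(d-1)(\alpha-p)/p\}>0$. By \eqref{inverse},
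\[
\max|\eta^{n}|\le Ch^{-d/2}\|\eta^{n}\|\le Ch^{-3d/2+\nu(K-P)}\le Ch,
\]
provided $K$ was chosen large enough. Since $\hat\zeta$ is uniformly smooth, \eqref{lip} follows. \qed

\section{Proof of the global optimality theorem}\label{app:global}
This appendix proves Theorem~\ref{thm:global}. Constants depend only on $d$, $M$, $U$ and $\Lambda$.

\subsection{A pointwise estimate}
For a function $F$, write $B_{F}(s|r)=F(s)-F(r)-F'(r)(s-r)$.

\begin{lemma}\label{lem:bregman}
For $r,r'\in[\Lambda^{-1},\Lambda]$ and $s\ge0$,
\begin{gather*}
B_{U}(s|r)\ge c\,|s-r|^{2}(1+s)^{p-2},\\
\big|B_{M}\big(\tfrac{r'+s}{2}\big|\tfrac{r'+r}{2}\big)\big|\le C(1+s)^{(\alpha-p)_{+}}B_{U}(s|r).
\end{gather*}
\end{lemma}

\begin{proof}
For $s$ above a large constant $s_{0}$, Assumption~\ref{growth} gives $B_{U}\ge cs^{p}$ and $|B_{M}|\le Cs^{\max\{\alpha,1\}}$, which imply both claims. For $s\le s_{0}$,
\[
B_{U}(s|r)\ge|s-r|^{2}\int_{0}^{1/2}(1-t)U''\big(r+t(s-r)\big)\,\mathrm{d}t\ge c|s-r|^{2}.
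\]
In this range the arguments of $M$ lie in a fixed compact subset of $(0,\infty)$, so $|B_{M}|\le C|s-r|^{2}$.
\end{proof}

At a stationary step $\partial_{s}\ell_{i}(r_{i};\zeta)=0$. Hence, for all $s\ge0$,
\begin{equation}\label{key}
\begin{aligned}
\ell_{i}(s;\zeta)-\ell_{i}(r_{i};\zeta)
&=B_{U}(s|r_{i})-\frac{\dt}{2}|(\cG\zeta)_{i}|^{2}B_{M}\big(\tfrac{\rho^{n}_{i}+s}{2}\big|\bar r_{i}\big)\\
&\ge\Big(1-C_{0}\,\dt\,|(\cG\zeta)_{i}|^{2}(1+s)^{(\alpha-p)_{+}}\Big)B_{U}(s|r_{i})
\end{aligned}
\end{equation}
for some constant $C_{0}$. Recall also that
\begin{equation}\label{value}
J^{n}(r,\dt\,\bj)=h^{d}\sum_{i}\ell_{i}(r_{i};\zeta).
\end{equation}

Suppose that $\alpha\le p$. For small $\dt$ the right-hand side of \eqref{key} is at least $\frac12B_{U}(s|r_{i})$. By \eqref{lower} and \eqref{value}, every minimizer then has $\rho=r$ and attains equality in \eqref{lower}. Lemma~\ref{lem:dual} gives $\cI\bm=\dt\,\cI\bj$, so $\bm=\dt\,\bj$. This proves the theorem for $\alpha\le p$.

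\subsection{An inequality for lattice trees}
From now on let $\alpha>p$, and put $\gamma=2p/(\alpha-p)$. In terms of $\gamma$, definition \eqref{threshold} reads
\begin{equation}\label{gamma}
\dts^{\gamma/2}=
\begin{cases}
h^{d-1} & \text{if }\gamma>d-1,\\
h^{d-1}|\log h|^{d} & \text{if }\gamma=d-1,\\
h^{\gamma} & \text{if }\gamma<d-1.
\end{cases}
\end{equation}
In a tree with root $o$, let $[y,o)$ be the set of vertices on the path from $y$ to $o$, including $y$ and excluding $o$.

\begin{lemma}\label{lem:tree}
Consider a tree made of lattice edges in $\mathfrak{V}$, with root $o$ and $\sn\ge1$ other vertices. Suppose that the other vertices carry weights $w_{y}>0$ such that
\begin{equation}\label{pathbound}
\sum_{z\in[y,o)}w_{z}\le\Lambda|y-o|_{1}\qquad\text{for every }y\ne o.
\end{equation}
Then, for $h\le c$,
\[
\sum_{y\ne o}w_{y}^{-\gamma}\ge c\,\sn\,\dts^{\gamma/2}.
\]
\end{lemma}

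\begin{proof}
All sums exclude the root. By \eqref{pathbound}, each weight is at most $\Lambda d/h$. This settles the case $\gamma<d-1$.

Let $L=\max_{y}|y-o|_{1}\le d/h$, so that $\sn\le(3L)^{d}$. The path from a farthest vertex has at least $L$ edges, and its total weight is at most $\Lambda L$. Its mean weight is thus at most $\Lambda$, and Jensen's inequality gives
\begin{equation}\label{onepath}
\sum_{y}w_{y}^{-\gamma}\ge\Lambda^{-\gamma}L\ge c\,\sn L^{1-d}\ge c\,\sn\,h^{d-1}.
\end{equation}
This settles the case $\gamma>d-1$.

It remains to treat $\gamma=d-1$, which forces $d\ge2$. If $\sn\le h^{-1/2}$, then $\sn\,h^{d-1}|\log h|^{d}\le C$, and the first inequality in \eqref{onepath} suffices. So assume $\sn>h^{-1/2}$. Let $\sn(y)$ be the number of descendants of $y$, counting $y$ itself. We claim that
\begin{equation}\label{nlogn}
\Sigma:=\sum_{y}\sn(y)^{1-1/d}\ge c\,\sn\,|\log h|.
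\end{equation}

For $k\ge0$, define
\[
a_{k}=\#\{y:\sn(y)\ge2^{dk}\},\qquad b_{k}=\sum_{y:\ \sn(y)<2^{dk}}\sn(y).
\]
Exchanging the order of summation and summing geometric series gives
\begin{equation}\label{geometric}
\sum_{k\ge0}2^{k(d-1)}a_{k}\le2\Sigma,\qquad\sum_{k\ge0}2^{-k}b_{k}\le2\Sigma.
\end{equation}
The root and the vertices with $\sn(y)\ge2^{dk}$ form a subtree $S_{k}$ with $a_{k}$ edges. A vertex $z\notin S_{k}$ lies on exactly $\sn(z)$ of the paths $[y,o)$. Hence $b_{k}$ is the sum over all vertices of their tree distance to $S_{k}$, and at most $2^{-k}b_{k}$ vertices are at tree distance more than $2^{k}$ from $S_{k}$.

To count the remaining vertices, traverse $S_{k}$ by a closed walk of length $2a_{k}$. Mark the starting point and every $2^{k}$-th point after it. There are at most $1+2^{1-k}a_{k}$ marks, and each remaining vertex is within lattice distance $2^{k+1}$ of a mark. Therefore
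\[
\sn\le(5\cdot2^{k})^{d}\big(1+2^{1-k}a_{k}\big)+2^{-k}b_{k}.
\]
For small $h$, at least $c|\log h|$ integers $k\ge0$ satisfy $(5\cdot2^{k})^{d}\le\sn/2$. For each of them, $\sn/2\le2\cdot5^{d}\,2^{k(d-1)}a_{k}+2^{-k}b_{k}$. Summing over these $k$ and using \eqref{geometric} proves \eqref{nlogn}.

Summing \eqref{pathbound} over $y$ gives $\sum_{y}w_{y}\sn(y)\le\Lambda d\,\sn/h$. By H\"older's inequality,
\[
\Sigma^{d}\le\Big(\sum_{y}w_{y}\sn(y)\Big)^{d-1}\sum_{y}w_{y}^{-(d-1)}\le C\Big(\frac{\sn}{h}\Big)^{d-1}\sum_{y}w_{y}^{-\gamma}.
\]
Together with \eqref{nlogn}, this gives $\sum_{y}w_{y}^{-\gamma}\ge c\,\sn\,h^{d-1}|\log h|^{d}$.
\end{proof}

\subsection{A potential adapted to the competitor}
Fix any $(\rho,\bm)\in\mathfrak{D}^{n}$. Give cell $i$ the weight
\begin{equation}\label{weight}
\omega_{i}=\kappa\,\dt^{-1/2}(1+\rho_{i})^{-(\alpha-p)/2},
\end{equation}
where the small constant $\kappa>0$ is chosen below. Give each lattice edge the length $h\min\omega_{i}$, the minimum being over the cells that contain the edge. Let $\operatorname{dist}$ be the shortest path distance for these lengths, and set
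\[
\xi(y)=\min_{z\in\mathfrak{V}}\big(\zeta(z)+\operatorname{dist}(z,y)\big).
\]
Then $-\Lambda\le\xi\le\zeta$, and $\xi$ is $1$-Lipschitz with respect to $\operatorname{dist}$. Each component of $(\cG\xi)_{i}$ is therefore at most $\omega_{i}$ in absolute value, so
\begin{equation}\label{slope}
\dt\,|(\cG\xi)_{i}|^{2}\le d\kappa^{2}(1+\rho_{i})^{p-\alpha}\qquad\text{for every cell }i.
\end{equation}
Let $W=\{y:\xi(y)<\zeta(y)\}$, and let $\mathfrak{W}$ be the set of cells with a vertex in $W$. Note that $\#\mathfrak{W}\le2^{d}\#W$.

If $i\notin\mathfrak{W}$, then $\xi=\zeta$ at all vertices of cell $i$. Choose $\kappa$ with $C_{0}d\kappa^{2}\le\frac12$. Then \eqref{key} and \eqref{slope} give
\begin{equation}\label{outside}
\ell_{i}(\rho_{i};\xi)-\ell_{i}(r_{i};\zeta)\ge\tfrac12B_{U}(\rho_{i}|r_{i})\qquad\text{for }i\notin\mathfrak{W}.
\end{equation}
For $i\in\mathfrak{W}$ we use the bounds $U(s)\ge c(1+s)^{p}-C$, $M(\bar\rho_{i})\le C(1+\rho_{i})^{\alpha}$, $|\cS\xi|\le\Lambda$ and $\ell_{i}(r_{i};\zeta)\le C$. With \eqref{slope} they give
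\[
\ell_{i}(\rho_{i};\xi)-\ell_{i}(r_{i};\zeta)\ge(c-C\kappa^{2})(1+\rho_{i})^{p}-C(1+\rho_{i}).
\]
Decrease $\kappa$ so that $c-C\kappa^{2}>0$, and keep it fixed from now on. Since $p>1$, there are constants $c_{1},C_{1}>0$ such that
\begin{equation}\label{inside}
\ell_{i}(\rho_{i};\xi)-\ell_{i}(r_{i};\zeta)\ge c_{1}(1+\rho_{i})^{p}-C_{1}\qquad\text{for }i\in\mathfrak{W}.
\end{equation}

We now show that $(1+\rho_{i})^{p}$ is large on average over $\mathfrak{W}$. For $y\in W$, the minimum that defines $\xi(y)$ is attained at some $z\ne y$. Let $y'$ be the vertex just before $y$ on a shortest path from $z$, and call it the parent of $y$. Write $hw_{y}$ for the length of the edge $yy'$. Then $\xi(y')\le\xi(y)-hw_{y}$, and the Lipschitz property gives the reverse inequality. Thus
\[
\xi(y)=\xi(y')+hw_{y}.
\]
Since $\xi$ strictly decreases from a vertex to its parent, following parents from any $y\in W$ leads to a first vertex $o\notin W$. This partitions $W$ into the non-root vertices of disjoint lattice trees. In each tree,
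\[
h\sum_{z\in[y,o)}w_{z}=\xi(y)-\xi(o)<\zeta(y)-\zeta(o)\le\Lambda h|y-o|_{1}.
\]
Lemma~\ref{lem:tree} therefore applies to each tree, and summing over the trees gives
\[
\sum_{y\in W}w_{y}^{-\gamma}\ge c\,\dts^{\gamma/2}\,\#W.
\]

Each $w_{y}$ equals $\omega_{i}$ for some cell $i$ that has $y$ as a vertex. Such a cell belongs to $\mathfrak{W}$, and it arises in this way from at most $2^{d}$ vertices. By \eqref{weight}, $(1+\rho_{i})^{p}=\kappa^{\gamma}\dt^{-\gamma/2}\omega_{i}^{-\gamma}$. Hence
\begin{equation}\label{average}
\sum_{i\in\mathfrak{W}}(1+\rho_{i})^{p}\ge2^{-d}\kappa^{\gamma}\dt^{-\gamma/2}\sum_{y\in W}w_{y}^{-\gamma}\ge c\Big(\frac{\dts}{\dt}\Big)^{\gamma/2}\#\mathfrak{W}.
\end{equation}

If $\dt/\dts$ is small enough, \eqref{average} shows that the right-hand sides of \eqref{inside} sum to at least $\#\mathfrak{W}$. Apply \eqref{lower} with the potential $\xi$, and subtract \eqref{value}. With \eqref{outside} we obtain
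\[
J^{n}(\rho,\bm)-J^{n}(r,\dt\,\bj)\ge h^{d}\,\#\mathfrak{W}+\frac{h^{d}}{2}\sum_{i\notin\mathfrak{W}}B_{U}(\rho_{i}|r_{i})\ge0.
\]
No constant above depends on the competitor, so $(r,\dt\,\bj)$ is a global minimizer. Any minimizer must have $\mathfrak{W}=\emptyset$, $\xi=\zeta$ and $\rho=r$, and must attain equality in \eqref{lower}. As before, this forces $\bm=\dt\,\bj$. \qed

\section{Proof of the collapse estimate}\label{app:collapse}
This appendix proves Theorem~\ref{thm:main}(2). The competitor is a lattice version of the dyadic irrigation tree of \cite{Xia}. One extra point needs care, namely that the network must also transport the mass from which it is built.

\subsection{Dyadic paths}
Let $K=\lceil\log_{2}N\rceil$. Let $\pi_{k}(i)$ be obtained from $i\in\mathfrak{I}$ by rounding each coordinate down to a multiple of $2^{k}$, so that $\pi_{0}(i)=i$ and $\pi_{K}(i)=0$. Define a path $\Gamma_{i}$ of adjacent cells from $i$ to $0$ with $K$ legs. For $0\le k<K$, leg $k$ goes from $\pi_{k}(i)$ to $\pi_{k+1}(i)$ by decreasing the first coordinate, then the second, and so on. The path is monotone and visits at most $dN$ cells.

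Let $g$ be a cell function with $\sum_{i}g_{i}=0$. For each $i$, put a momentum $hg_{i}$, oriented along $\Gamma_{i}$, on every face that $\Gamma_{i}$ crosses. Let $\bm[g]$ be the sum of these fields. The field of $\Gamma_{i}$ has divergence $g_{i}(\mathbf{1}_{\{i\}}-\mathbf{1}_{\{0\}})$, so
\begin{equation}\label{routing}
\cA\bm[g]=g,\qquad|(\cI\bm[g])_{j}|\le h\sum_{i:\ j\in\Gamma_{i}}|g_{i}|,\qquad\|\cI\bm[g]\|_{L^{1}}\le d\,\|g\|_{L^{1}}.
\end{equation}
This holds for every $d\ge1$.

Now let $d\ge2$. Define the \emph{level} $\lambda(i)$ as the largest $k\in\{0,\dots,K-1\}$ such that at least $d-1$ coordinates of $i$ are multiples of $2^{k}$. We claim that
\begin{equation}\label{levels}
j\in\Gamma_{i}\quad\Longrightarrow\quad\lambda(i)\le\lambda(j)\ \text{ and }\ \pi_{\lambda(j)+1}(i)=\pi_{\lambda(j)+1}(j).
\end{equation}
Suppose that $j$ lies on leg $k$. All coordinates of $j$ except the moving one are multiples of $2^{k}$, so $\lambda(j)\ge k$. Since $\pi_{k+1}(j)=\pi_{k+1}(i)$, the second assertion follows, and so does the first if $k\ge\lambda(i)$. If $k<\lambda(i)$, the coordinates of $i$ that are multiples of $2^{\lambda(i)}$ have not yet changed, so again $\lambda(j)\ge\lambda(i)$.

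For $l\le k<K$, a dyadic cube $Q=\{i:\pi_{k+1}(i)=\pi_{k+1}(j)\}$ satisfies
\begin{equation}\label{count}
\#\{i\in Q:\lambda(i)=l\}\le d\,2^{(k+1)d}\,2^{-l(d-1)}.
\end{equation}
Taking $k=K-1$ shows that the cells of level $l$ have total volume at most $C2^{-l(d-1)}$.

\subsection{The competitor}
Let $\alpha>p$, and take $\theta$ from \eqref{theta}. Put
\[
R_{k}=\Big(\frac{h^{2}2^{2dk}}{\dt}\Big)^{1/(p+\alpha)},\qquad
\delta=\sum_{k=0}^{K-1}2^{-k(d-1)}R_{k}^{p}=\Big(\frac{h^{2}}{\dt}\Big)^{\theta/2}\sum_{k=0}^{K-1}2^{k(d\theta-d+1)}.
\]
The exponent $d\theta-d+1$ has the sign of $(d+1)p-(d-1)\alpha$. In the three cases of \eqref{threshold}, the last sum is of order $h^{-(d\theta-d+1)}$, $|\log h|$ and $1$, respectively. In each case
\begin{equation}\label{delta}
\delta\le C\Big(\frac{\dts}{\dt}\Big)^{\theta/2}=C\Big(\frac{\dts}{\dt}\Big)^{p/(p+\alpha)}.
\end{equation}

Let $H_{k}=R_{k}$ if $R_{k}\ge1$, and $H_{k}=0$ otherwise. Then $H_{k}\le H_{k}^{p}\le R_{k}^{p}$ and $1+H_{k}\ge R_{k}$. By \eqref{count}, the mass $\mu=h^{d}\sum_{i}H_{\lambda(i)}$ is at most $C\delta$. Take $\dt/\dts$ so large that $\delta\le1$ and $\mu\le\rho_{\infty}/2$, and define
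\[
\rho_{i}=\rho_{\infty}-\mu+H_{\lambda(i)},\qquad\bm=\bm[\rho^{0}-\rho].
\]
The density $\rho$ is positive and has mass $\rho_{\infty}$. Hence $(\rho,\bm)\in\mathfrak{D}^{0}$ by \eqref{routing}.

Let $j$ be a cell of level $k$. We have $|\rho^{0}_{i}-\rho_{i}|\le C+H_{\lambda(i)}$. Therefore \eqref{routing}, \eqref{levels} and \eqref{count} give
\[
|(\cI\bm)_{j}|\le Ch\,2^{dk}\Big(1+\sum_{l\le k}2^{-l(d-1)}H_{l}\Big)\le Ch\,2^{dk}.
\]
Since $\bar\rho_{j}\ge\rho_{\infty}/4+H_{k}/2$, Assumption~\ref{growth} gives $M(\bar\rho_{j})\ge c(1+H_{k})^{\alpha}\ge cR_{k}^{\alpha}$. Thus
\[
\frac{1}{\dt}f\big(M(\bar\rho_{j}),(\cI\bm)_{j}\big)\le C\,\frac{h^{2}2^{2dk}}{\dt\,R_{k}^{\alpha}}=CR_{k}^{p}.
\]
For the energy we have
\[
U(\rho_{j})\le U(\rho_{\infty})+C\mu+CR_{k}^{p}.
\]
If $H_{k}=0$, this holds because $U$ is Lipschitz on $[\rho_{\infty}/2,\rho_{\infty}]$. If $H_{k}\ge1$, it follows from the growth bound on $U$. Summing both estimates over the cells gives $J^{0}(\rho,\bm)\le U(\rho_{\infty})+C\delta$.

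By minimality and energy dissipation, $\cE_{h}(\rho^{n})\le\cE_{h}(\rho^{1})\le J^{0}(\rho,\bm)$ for all $n\ge1$. With \eqref{delta}, this is the second inequality in \eqref{collapse}. For the first, mass conservation, Lemma~\ref{lem:bregman} and the Cauchy--Schwarz inequality give
\[
\cE_{h}(\rho^{n})-U(\rho_{\infty})=h^{d}\sum_{i}B_{U}(\rho^{n}_{i}|\rho_{\infty})
\ge c\,h^{d}\sum_{i}\frac{|\rho_{i}^{n}-\rho_{\infty}|^{2}}{1+\rho_{i}^{n}}
\ge\frac{c\,\|\rho^{n}-\rho_{\infty}\|_{L^{1}}^{2}}{1+\rho_{\infty}}.
\]
This completes the proof. \qed

\section{Proof of the saddle point results}\label{app:saddle}
This appendix proves Theorem~\ref{thm:saddle} and Corollary~\ref{cor:cap}.

\subsection{Existence of saddle points}
Let $(r,\bj,\zeta)$ be a step of the regular branch from $\rho^{n}$. Suppose that every admissible density is bounded by some $R\ge1$, and that $\dt\,R^{(\alpha-p)_{+}}\le c$. Since $|\cG\zeta|\le C$, estimate \eqref{key} gives
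\[
\ell_{i}(s;\zeta)-\ell_{i}(r_{i};\zeta)\ge\tfrac12B_{U}(s|r_{i})\qquad\text{for }0\le s\le R.
\]
By Lemma~\ref{lem:dual}, $u^{\ast}=(r,\dt\,\bj)$ minimizes $\Phi^{n}(\cdot,v[\zeta])$, and $v[\zeta]$ maximizes $\Phi^{n}(u^{\ast},\cdot)$. The pair is therefore a saddle point. The argument after \eqref{value} shows that $u^{\ast}$ is the only minimizer of $J^{n}$. By induction, the scheme follows the regular branch up to time $T$.

For Theorem~\ref{thm:saddle}(1), mass conservation allows $R=\max\{1,\rho_{\infty}\}h^{-d}$. For Corollary~\ref{cor:cap}, take $R=\max\{1,\beta_{1}\}$. The regular branch satisfies the added constraint, because \eqref{error} gives $\rho^{n}\le\max\rho_{0}+C(\dt+h^{2})<\beta_{1}$ for small $h$ and $\dt$.

\subsection{The dual value}
Let $\alpha>p$ and $\delta=(\dtd/\dt)^{1/2}\le1$. Fix $v=(\phi,\psi)\in\mathfrak{K}^{\mathfrak{I}}$. Let $L=\max_{i}|\psi_{i}|/\dt$, attained at the cell $j$. Any density $\rho\ge0$ of mass $\rho_{\infty}$ is admissible with the momentum $\bm[\rho^{n}-\rho]$. Using \eqref{routing}, $M\ge0$ and $\phi_{i}\le-\frac12|\psi_{i}|^{2}$, we get
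\begin{equation}\label{dualtest}
\frac{1}{\dt}\inf_{u}\Phi^{n}(u,v)\le\cE_{h}(\rho)+2d\rho_{\infty}L-\frac{\dt}{2}h^{d}M(\bar\rho_{j})L^{2}.
\end{equation}

First put all the mass in cell $j$, so that $\rho_{j}=\rho_{\infty}h^{-d}$. Then $\cE_{h}(\rho)\le Ch^{d-dp}$ and $M(\bar\rho_{j})\ge ch^{-d\alpha}$. Since $h^{d-dp}\ge1$ and $\delta\le1$, the right-hand side of \eqref{dualtest} is at most
\[
h^{d-dp}\Big(C+C\frac{L}{\delta}-c\frac{L^{2}}{\delta^{2}}\Big).
\]
This is at most $-|U(\rho_{\infty})|$ if $L\ge C_{2}\delta$, for a large constant $C_{2}$. If instead $L<C_{2}\delta$, take $\rho\equiv\rho_{\infty}$. The right-hand side of \eqref{dualtest} is then at most $U(\rho_{\infty})+2d\rho_{\infty}C_{2}\delta$. The two cases together prove \eqref{dualvalue}.

\subsection{The gap}
If $\rho_{0}$ is nonconstant, strict convexity gives $\cE(\rho_{0})>U(\rho_{\infty})$. For $h\le c$ and $\dt\le c\,\dts$, Theorem~\ref{thm:main}(1) gives
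\[
\frac{1}{\dt}\inf_{u}\sup_{v}\Phi^{0}=\min J^{0}\ge\cE_{h}(\rho^{1})\ge\cE(\rho_{0})-C(\dt+h^{2}).
\]
Subtract \eqref{dualvalue}. When $h$, $\dt$ and $\dtd/\dt$ are small enough, the two error terms add up to at most $\frac12(\cE(\rho_{0})-U(\rho_{\infty}))$. This proves Theorem~\ref{thm:saddle}(3). \qed

\begin{thebibliography}{99}

\bibitem{BB} J.-D. Benamou and Y. Brenier, \emph{A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem}, Numer. Math. \textbf{84} (2000), 375--393.

\bibitem{BCM} M. Bernot, V. Caselles and J.-M. Morel, \emph{Optimal Transportation Networks: Models and Theory}, Lecture Notes in Math. 1955, Springer, 2009.

\bibitem{BM} S. Bohn and M. O. Magnasco, \emph{Structure, scaling, and phase transition in the optimal transport network}, Phys. Rev. Lett. \textbf{98} (2007), 088702.

\bibitem{CGT} C. Canc\`es, T. O. Gallou\"et and G. Todeschi, \emph{A variational finite volume scheme for Wasserstein gradient flows}, Numer. Math. \textbf{146} (2020), 437--480.

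\bibitem{CWW} J. A. Carrillo, L. Wang and C. Wei, \emph{Structure preserving primal dual methods for gradient flows with nonlinear mobility transport distances}, SIAM J. Numer. Anal. \textbf{62} (2024), 376--399.

\bibitem{DGW} Y. Deng, Y. Gao and L. Wang, \emph{Homogenization of time-discrete gradient flows}, arXiv:2607.25206.

\bibitem{DW} Y. Deng and C. Wei, \emph{Efficient primal-dual forward-backward splitting method for Wasserstein-like gradient flows with general nonlinear mobilities}, arXiv:2504.12713.

\bibitem{DS} G. Devillanova and S. Solimini, \emph{On the dimension of an irrigable measure}, Rend. Semin. Mat. Univ. Padova \textbf{117} (2007), 1--49.

\bibitem{DNS} J. Dolbeault, B. Nazaret and G. Savar\'e, \emph{A new class of transport distances between measures}, Calc. Var. Partial Differential Equations \textbf{34} (2009), 193--231.

\bibitem{Huppert} H. E. Huppert, \emph{The propagation of two-dimensional and axisymmetric viscous gravity currents over a rigid horizontal surface}, J. Fluid Mech. \textbf{121} (1982), 43--58.

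\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. \textbf{29} (1998), 1--17.

\bibitem{LSU} O. A. Lady\v{z}enskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math. Monogr. 23, Amer. Math. Soc., 1968.

\bibitem{LLW} W. Li, J. Lu and L. Wang, \emph{Fisher information regularization schemes for Wasserstein gradient flows}, J. Comput. Phys. \textbf{416} (2020), 109449.

\bibitem{LMS} S. Lisini, D. Matthes and G. Savar\'e, \emph{Cahn--Hilliard and thin film equations with nonlinear mobility as gradient flows in weighted-Wasserstein metrics}, J. Differential Equations \textbf{253} (2012), 814--850.

\bibitem{LSW} J. Lohmann, B. Schmitzer and B. Wirth, \emph{Formulation of branched transport as geometry optimization}, arXiv:2109.07820.

\bibitem{MSM} F. Maddalena, S. Solimini and J.-M. Morel, \emph{A variational model of irrigation patterns}, Interfaces Free Bound. \textbf{5} (2003), 391--415.

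\bibitem{McShane} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

\bibitem{PPO} N. Papadakis, G. Peyr\'e and \'E. Oudet, \emph{Optimal transport with proximal splitting}, SIAM J. Imaging Sci. \textbf{7} (2014), 212--238.

\bibitem{Strang} G. Strang, \emph{Accurate partial difference methods II. Non-linear problems}, Numer. Math. \textbf{6} (1964), 37--46.

\bibitem{Xia} Q. Xia, \emph{Optimal paths related to transport problems}, Commun. Contemp. Math. \textbf{5} (2003), 251--279.

\bibitem{XuLi} Y. Xu and Q. Li, \emph{Forward-Euler time-discretization for Wasserstein gradient flows can be wrong}, arXiv:2406.08209.

\bibitem{ZM} J. Zinsl and D. Matthes, \emph{Discrete approximation of the minimizing movement scheme for evolution equations of Wasserstein gradient flow type with nonlinear mobility}, arXiv:1609.06907.

\end{thebibliography}

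\end{document}
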